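\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=*}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}

\title{On the Approximability of a College's\\Best Response to Deferred Acceptance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A college that enters the Deferred Acceptance Algorithm (DAA) with $q>1$ seats cannot always reach its best outcome by truncating its preference list. We ask how much it loses by truncating, and whether any efficient strategy has a better guarantee. Suppose that the college has additive utilities and knows the other agents' reports. Under every polynomial-time stable mechanism, an easily computed truncation approximates the best response within the harmonic number $H_q\sim\ln q$. We prove that the factor $(1-\varepsilon)H_q$ is NP-hard to achieve for large $q$. If the utilities of the students differ by at most a fixed factor $\rho$, the threshold is $1+\ln\rho$, again attained by truncation. If the college must submit a complete list and its true capacity, the threshold is $\rho$ and is attained by telling the truth. In that case it is NP-complete to decide whether any misreport raises the college's utility.
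\end{abstract}

\section{Introduction}

Clearinghouses for school places and medical residencies collect preference lists from two sides of a market and compute a stable matching, usually with the \emph{deferred acceptance algorithm} (DAA) of Gale and Shapley~\cite{GS62}. Every stable mechanism can be manipulated~\cite{Roth82}. For an agent with a single seat, the manipulations are well understood: whatever she can gain, she can gain by \emph{truncation}, that is, by cutting off the end of her true list~\cite{RV91,JKK14}. This fails for a college with several seats.

Aziz, Seedig and von Wedel~\cite{ASW15} take this failure as the starting point for an algorithmic study of manipulation by colleges. They require complete lists, and they count a misreport as beneficial only if the new class of students dominates the old one seat by seat. A college may, however, be glad to accept several weaker students in exchange for an outstanding one. Once it assigns utilities to students, the failure of truncation has a size, and two questions present themselves. \emph{How much of its best attainable utility can a college lose by only truncating? Does any efficiently computable strategy have a better guarantee?}

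We answer both questions for a college with capacity $q$ and nonnegative additive utilities that knows the other reports. The answers are the same for all polynomial-time stable mechanisms, including both variants of DAA. Truncation loses a factor of at most $H_q=1+\frac12+\dots+\frac1q$, and this is exact (Theorem~\ref{thm:trunc} and the example in Section~\ref{sec:arbitrary}). Our main result is that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves $(1-\varepsilon)H_q$ for all large $q$, even if it may drop students, reorder them and conceal seats (Theorem~\ref{thm:main}). If utilities vary by at most a fixed factor $\rho$, the corresponding threshold is $1+\ln\rho$. Under college-proposing DAA, the factor $H_q$ can even be achieved in expectation with no information about the other agents (Theorem~\ref{thm:blind}).

We then return to the setting of~\cite{ASW15}, with complete lists and fixed capacities. There it is NP-hard to tell whether a college can fill almost all its seats with its favorite students or cannot obtain any of them (Theorem~\ref{thm:complete}). Consequently, unless $\mathrm P=\mathrm{NP}$, no efficient manipulation has a better worst-case factor in terms of $\rho$ than the truthful report.

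\section{Related Work}

The closest work is that of Aziz et al.~\cite{ASW15}. For dominating manipulations with complete lists, they present a polynomial-time algorithm when students propose and a fixed-parameter algorithm when colleges propose. They name lists of arbitrary length as a direction for further work, and they do not consider cardinal utilities or approximation. We do not use their results. For one-to-one markets with complete lists, best responses can be computed in polynomial time~\cite{TST01}.

Kojima and Pathak~\cite{KP09} and Jaramillo et al.~\cite{JKK14} show that \emph{dropping strategies}, which delete arbitrary students from the true list, are exhaustive. Lemma~\ref{lem:classes} below is a version of their observation. It leaves exponentially many strategies to choose from. S\"onmez~\cite{Son97} introduced manipulation by concealing seats, and Gokhale et al.~\cite{GSNV24} compare it with misreporting preferences. The hardness results in~\cite{GSNV24,CC23} concern a planner who changes the capacities of many colleges. We know of no earlier approximation threshold for the best response of a single college. For the related mechanism of sequential allocation, best responses are NP-hard to compute~\cite{ABLM17}, but the truthful report is always within a factor of two~\cite{XL19}.

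Our upper bounds borrow an argument from pricing and revenue management: the analysis of uniform prices by Guruswami et al.~\cite{GHK05} and of revenue-ordered assortments by Berbeglia and Joret~\cite{BJ20}. Once the rest of the market is viewed as choosing from the students whom the college lists, Theorem~\ref{thm:trunc} is essentially their calculation. Aouad et al.~\cite{AFLS18} prove hardness of order $\log^{1-\varepsilon}\rho$ for assortments under random utility models. Our lower bounds have to be realized inside a matching market, and they determine the leading constant.

The networks in our reductions follow the connection between stable matchings and comparator circuits due to Mayr and Subramanian~\cite{MS92}. The signals that they carry are the vacancy chains of Blum et al.~\cite{BRR97}. We reduce from the label cover theorem of Dinur and Steurer~\cite{DS14}, using the random choice of labels from short lists that is familiar from set cover~\cite{Fei98}. The new ingredients are the filter and the tower of Section~\ref{sec:arbitrary}.

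\section{Model}

A market consists of a set $S$ of students and a set $C$ of colleges with positive capacities. Every agent submits a strictly ordered list of acceptable partners. A \emph{matching} $\mu$ assigns each student to at most one college, respects the capacities, and uses only mutually acceptable pairs. A mutually acceptable pair \emph{blocks} $\mu$ if the student prefers the college to her assignment and the college has a vacant seat or prefers her to one of its students. A matching without blocking pairs is \emph{stable}. Throughout, we fix a deterministic polynomial-time mechanism that returns a stable matching for the submitted lists and capacities.

We consider one college $c$, with true capacity $q$ and true preferences $s_1>_c s_2>_c\dots>_c s_{|S|}$. The submissions of the other agents are fixed and are part of the input. So is a utility function $u\colon S\to\mathbb Q_{\ge0}$ with $u(s_1)\ge u(s_2)\ge\cdots$. The utility of a set is the sum of the utilities of its members. We say that $u$ has \emph{spread at most $\rho$} if it is positive and $\max u\le\rho\min u$.

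A \emph{report} of $c$ consists of an ordered list of some students and a capacity $q'\in\{1,\dots,q\}$. The set $\mu(c)$ that $c$ then receives is its \emph{class}. A \emph{truncation} lists a prefix $P_k=\{s_1,\dots,s_k\}$ in the true order and has $q'=q$. A \emph{complete report} lists all students in some order and has $q'=q$. A class \emph{weakly dominates} another of the same size if, for every $j$, its $j$th best member is at least as good as that of the other.

Let $\OPT$ be the largest utility that $c$ obtains from any report. An algorithm has \emph{ratio} $r$ if it always returns a report with utility at least $\OPT/r$. Our positive results allow the other agents to have arbitrary lists. In our lower bounds, all their lists are complete.

\section{Deferred Acceptance and Attainable Classes}

In \emph{student-proposing} DAA, students apply in the order of their lists, and each college holds its best acceptable applicants up to its capacity and rejects the others. In \emph{college-proposing} DAA, colleges offer their vacant seats in the order of their lists, and each student holds her best acceptable offer. We use three classical facts~\cite{GS62,Roth86,GI89,RS90}.
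\begin{enumerate}[label=(F\arabic*)]
\item DAA returns a stable matching, which does not depend on the order in which proposals are processed.
\item A college with a vacant seat in some stable matching has the same class in all stable matchings.
\item The class of a college under college-proposing DAA weakly dominates, according to its submitted list, its class in every stable matching.
\end{enumerate}

For $X\subseteq S$, let $M(X)$ be the auxiliary market in which $c$ lists exactly $X$ and has capacity $|S|+1$. Since $c$ is never full, the order of its list is irrelevant. By (F2), it has the same class in all stable matchings of $M(X)$. We call this class $A(X)$. It can be computed by one execution of DAA.

The following standard kind of comparative statics (cf.~\cite{RS90}) says that $A$ is substitutable and obeys the law of aggregate demand.

\begin{lemma}\label{lem:mono}
If $X\subseteq Y$, then $A(Y)\cap X\subseteq A(X)$ and $|A(X)|\le|A(Y)|$.
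\end{lemma}
\begin{proof}
Run student-proposing DAA on $M(X)$, but leave the applications of students in $Y\setminus X$ to $c$ unanswered until nothing else can be done. Up to that moment, this is a full execution on $M(Y)$. Hence $c$ holds $A(Y)\cap X$, the students in $A(Y)\setminus X$ are waiting, and all others are held elsewhere or have exhausted their lists. Now finish the execution. College $c$ never releases a student it holds, which gives the inclusion. Neither the number of students held by any other college nor the number of students with exhausted lists can decrease, which gives the inequality.
\end{proof}

Call a set $I$ \emph{free} if $A(I)=I$. By Lemma~\ref{lem:mono}, every set $A(X)$ is free, and so is every subset of a free set.

\begin{lemma}\label{lem:classes}
Let $c$ list the set $X$ in some order with capacity $q'$, and let $\mu$ be stable for this report. Then $\mu(c)=A(P)$ for some prefix $P$ of the list, and $|\mu(c)|=\min\{q',|A(X)|\}$. The classes that $c$ can obtain by some report are exactly the free sets of size at most $q$.
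\end{lemma}
\begin{proof}
If $c$ is full, let $P$ end with the last listed member of $\mu(c)$. Otherwise let $P=X$. No student in $P\setminus\mu(c)$ prefers $c$ to her assignment, so $\mu$ is stable in $M(P)$ and $\mu(c)=A(P)$. In the first case $q'=|A(P)|\le|A(X)|$, and in the second $|\mu(c)|=|A(X)|<q'$. This proves the first assertion and shows that every class is free. Conversely, if $c$ lists a free set $I$ of size at most $q$ with capacity $q$, it receives $|I|$ students, and so it receives $I$.
\end{proof}

In particular, $\OPT$ does not depend on the mechanism.

\section{Manipulation with Lists of Arbitrary Length}\label{sec:arbitrary}

We first prove the guarantee for truncation. We then develop a way of building markets with a prescribed function $A$, and use it to show that the guarantee is asymptotically best possible in polynomial time.

\paragraph{The Guarantee of Truncation}
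Fix an optimal class $I=\{a_1>_c\dots>_c a_r\}$, where $r\le q$. We may assume that $r\ge1$.

\begin{lemma}\label{lem:prefix}
For every $j\in\{1,\dots,r\}$ there is a $k$ with $|A(P_k)|=j$ and $u(s_k)\ge u(a_j)$.
\end{lemma}
\begin{proof}
The prefix $P$ ending with $a_j$ contains the free set $\{a_1,\dots,a_j\}$, so $|A(P)|\ge j$. By Lemma~\ref{lem:mono}, $A(P_k)\subseteq A(P_{k-1})\cup\{s_k\}$. Thus $|A(P_k)|$ grows from $0$ in steps of at most one, and it equals $j$ for some $P_k\subseteq P$.
\end{proof}

\begin{theorem}\label{thm:trunc}
A truncation with utility at least $\OPT/H_q$ can be found in polynomial time. If $u$ has spread at most $\rho$, the same truncation has utility at least $\OPT/(1+\ln\rho)$.
\end{theorem}
\begin{proof}
Among the $k$ with $|A(P_k)|\le q$, choose one that maximizes $|A(P_k)|\,u(s_k)$, and let $\tau$ be the maximum. By Lemma~\ref{lem:classes}, truncating after $s_k$ yields $|A(P_k)|$ students from $P_k$, and hence utility at least $\tau$. Lemma~\ref{lem:prefix} gives $u(a_j)\le\tau/j$ for all $j\le r$, so $\OPT\le H_q\tau$.

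For the second claim, scale $u$ so that $1\le u\le\rho$. Then $r\le r\,u(a_r)\le\tau$, and
\[
\OPT\le\sum_{j=1}^r\min\{\rho,\tau/j\}\le\int_0^\tau\min\{\rho,\tau/x\}\,dx=(1+\ln\rho)\,\tau.\qedhere
\]
\end{proof}

When colleges propose, $c$ can leave the choice of the cutoff to the mechanism.

\begin{theorem}\label{thm:blind}
Under college-proposing DAA, let $c$ submit its whole true list and report capacity $j\in\{1,\dots,q\}$ with probability $1/(jH_q)$. In every market, its expected utility is at least $\OPT/H_q$.
\end{theorem}
\begin{proof}
Let $j\le r$ and take $k$ from Lemma~\ref{lem:prefix}. A stable matching of $M(P_k)$ is also stable when $c$ reports its true list and capacity $j$, because $c$ is then full with students from $P_k$. By (F3), this report has utility at least $j\,u(a_j)$. The expected utility is therefore at least $\sum_{j\le r}u(a_j)/H_q$.
\end{proof}

\paragraph{Networks of Vacancies}
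A student who joins $c$ leaves a vacancy elsewhere. Filling it creates another vacancy, and the chain may end up drawing a different student away from $c$. The following formalism lets us route such chains.

A \emph{network} is a finite acyclic directed multigraph in which an arc may lack its tail, its head, or both. The out-arcs of every node are linearly ordered, and some arcs are marked as \emph{candidates}. Given a set $X$ of candidates, we define \emph{active} and \emph{fed} arcs in topological order. An arc is active if it belongs to $X$ or is fed. A node with $k$ active in-arcs feeds its first $k$ out-arcs, or all of them if it has fewer. Arcs without a tail are never fed.

\begin{lemma}\label{lem:network}
From a network one can construct in polynomial time a market whose students include the arcs and in which all agents other than $c$ have complete lists, such that the following holds. For every $X\subseteq S$, if $X'$ is the set of candidates in $X$, then $A(X)$ consists of the members of $X'$ that are not fed under $X'$.
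\end{lemma}
\begin{proof}
Give every node an extra in-arc that has no tail and is not a candidate. These arcs are never active and only serve to make capacities positive. The students are the arcs. The colleges are the nodes, $c$, and a college $z$ of capacity $|S|$ with an arbitrary complete list. The capacity of a node is its in-degree. It ranks its in-arcs first, then its out-arcs in their given order, and then everybody else. The list of a student $e$ begins with
\[
\mathrm{tail}(e),\quad c\ \text{(only if $e$ is a candidate)},\quad \mathrm{head}(e),\quad z,
\]
where missing entries are skipped. It continues with the remaining colleges in any order.

Assign each fed arc to its tail and each other arc of $X'$ to $c$. Assign each inactive arc to its head, or to $z$ if it has none. A node with $k$ active in-arcs receives its inactive in-arcs and at most $k$ out-arcs, so this is a matching of $M(X)$.

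The only colleges that a student can prefer to her assignment are $c$ and her tail. If she prefers $c$, she is a candidate outside $X$ and is unacceptable to $c$. If she prefers her tail, she is not fed. That node then feeds as many out-arcs as it has active in-arcs, so it is full, and it ranks all its students above her. The matching is therefore stable.
\end{proof}

In such a market, a set is free if and only if it consists of candidates and causes none of its own members to be fed.

\paragraph{Illustrative Example}
Take $q$ disjoint directed paths. Path $j$ consists of the candidates $e_{j,q},e_{j,q-1},\dots,e_{j,j}$, in this order, and $u(e_{j,k})=1/k$. College $c$ ranks them by increasing $k$ and then by increasing $j$. All other students come last and have utility $0$.

The set $A(X)$ consists of the first member of $X$ on each path that meets $X$. Hence $\{e_{1,1},\dots,e_{q,q}\}$ is free, and $\OPT\ge H_q$. If $P$ is the prefix ending with $e_{k,k}$, then $A(P)$ has $k$ members of utility $1/k$. If $P$ ends with $e_{j,k}$ for some $j<k$, then $u(A(P))=j/k+(k-1-j)/(k-1)\le1$. By Lemma~\ref{lem:classes}, no truncation earns more than $1$. So the factor $H_q$ in Theorem~\ref{thm:trunc} is exact for every $q$.

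In this example it is easy to see which students can be admitted without driving away better ones. We now hide these students.

\paragraph{Label Cover}
An instance $\Gamma$ of label cover consists of a bipartite multigraph $(V,W,E)$ without isolated vertices, an alphabet $\Sigma$, and a partial map $\pi_e\colon\Sigma\to\Sigma$ for each edge. A labeling $\lambda\colon V\cup W\to\Sigma$ satisfies $e=(v,w)$ if $\pi_e(\lambda(v))=\lambda(w)$. Let $\val(\Gamma)$ be the largest fraction of edges that a labeling satisfies, and let $N\ge|E|,|\Sigma|$ be the size of $\Gamma$. Dinur and Steurer~\cite[Corollary~1.4]{DS14} prove that, for every constant $b>0$, it is NP-hard to distinguish $\val(\Gamma)=1$ from $\val(\Gamma)\le(\log N)^{-b}$.

We take $b=4$ and put $t=\lfloor(\log N)^2\rfloor$. Thus it is NP-hard to distinguish \emph{yes-instances}, with value $1$, from \emph{no-instances}, with value at most $1/t^2$. We may assume that $N$ exceeds any given constant, and in particular that $6\le t\le N$.

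\paragraph{Filters}
A \emph{filter} is a network in which every node has at least as many out-arcs as in-arcs and no arc lacks both ends. Its candidates are exactly its arcs without a tail, which we call \emph{inputs}. Its arcs without a head are divided into \emph{drains} and \emph{outputs}. For a set $Z$ of inputs, let $g(Z)$ be the number of drains fed under $Z$. Every node has equally many active in-arcs and out-arcs, so exactly $|Z|-g(Z)$ outputs are fed.

\begin{lemma}\label{lem:filter}
From $\Gamma$ one can construct in polynomial time a filter with $m=t|E|$ drains and $n=|\Sigma|m$ inputs such that:
\begin{enumerate}
\item for a yes-instance, there is a set $Z^*$ of $m$ inputs under which no output is fed;
\item for a no-instance, $g(Z)\le(|Z|+2m)/t$ for every set $Z$ of inputs.
\end{enumerate}
\end{lemma}
\begin{proof}
The filter has four kinds of nodes. Here $i\in\{1,\dots,t\}$, $v\in V$, $w\in W$, $e\in E$, $\alpha,\beta\in\Sigma$ and $j\in\{1,\dots,\deg w\}$.
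\begin{itemize}
\item $G_{v,\alpha}$ is the head of $t\deg v$ inputs. It has one out-arc $(i,e)$ for each $i$ and each edge $e$ at $v$, ordered by increasing $i$ with ties broken arbitrarily. This arc leads to $D_{i,e,\pi_e(\alpha)}$, or is an output if $\pi_e(\alpha)$ is undefined.
\item $D_{i,e,\beta}$ has $|\Sigma|$ out-arcs. The first leads to $B_{i,w,\beta}$, where $w$ is the end of $e$ in $W$. The others are outputs.
\item $B_{i,w,\beta}$ has $\deg w$ out-arcs, of which the $j$th leads to $F_{i,w,j}$.
\item $F_{i,w,j}$ has $|\Sigma|$ out-arcs. The first is a drain and the others are outputs.
\end{itemize}
This is a filter with the stated numbers of inputs and drains. The drain of $F_{i,w,j}$ is fed if and only if some $B_{i,w,\beta}$ has at least $j$ active in-arcs. Hence $g(Z)=\sum_i\gamma_i$, where
\begin{equation}\label{eq:layer}
\gamma_i=\sum_{w\in W}\max_{\beta\in\Sigma}\bigl|\{e\text{ at }w: D_{i,e,\beta}\text{ has an active in-arc}\}\bigr|\le|E|.
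\end{equation}

(i) Let $\lambda$ satisfy all edges, and let $Z^*$ consist of all inputs of the nodes $G_{v,\lambda(v)}$. Then $|Z^*|=m$. Taking $\beta=\lambda(w)$ in \eqref{eq:layer} shows that $\gamma_i=|E|$ for all $i$. So $g(Z^*)=m$, and no output is fed.

(ii) Let $z_{v,\alpha}$ be the number of inputs of $G_{v,\alpha}$ in $Z$, and put $\Lambda_i(v)=\{\alpha: z_{v,\alpha}>(i-1)\deg v\}$. A label $\alpha$ lies in $\Lambda_i(v)$ for at most $z_{v,\alpha}/\deg v$ indices $i\ge2$. Therefore
\begin{equation}\label{eq:lists}
\sum_{i\ge2}\sum_{v\in V}|\Lambda_i(v)|\deg v\le|Z|.
\end{equation}
Fix $i\ge2$, and let $\lambda(w)$ attain the maximum in \eqref{eq:layer} for each $w$. For every edge $e=(v,w)$ counted in $\gamma_i$, some $\alpha\in\Lambda_i(v)$ has $\pi_e(\alpha)=\lambda(w)$.

At most $\frac1t\sum_v|\Lambda_i(v)|\deg v$ edges have $|\Lambda_i(v)|>t$. To bound the other counted edges, choose $\lambda(v)$ uniformly from $\Lambda_i(v)$, or arbitrarily if this set is empty. Each of them is then satisfied with probability at least $1/t$. So there are at most $t\,\val(\Gamma)|E|\le|E|/t$ of them. Summing over $i\ge2$, and using \eqref{eq:lists} and $\gamma_1\le|E|$, we obtain $g(Z)\le|Z|/t+2|E|=(|Z|+2m)/t$.
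\end{proof}

\paragraph{A Tower of Filters}
We stack copies of the filter so that vacancies which are not drained move towards more valuable students. Put $K=t|\Sigma|$, so that $Km=tn$, and let $L\ge K$ be an integer. For each \emph{level} $\ell\in\{K,\dots,L\}$ there is a node $h_\ell$ with $\ell m$ out-arcs.
\begin{itemize}
\item For $\ell>K$, the first $\ell m-n$ out-arcs of $h_\ell$ lead to $h_{\ell-1}$. The last $n$ are identified with the inputs of a separate copy of the filter, and they are the candidates of level $\ell$. The outputs of this copy lead to $h_{\ell-1}$, and its drains have no head.
\item The $Km$ out-arcs of $h_K$ have no head. They are the candidates of level $K$.
\end{itemize}
There are no other candidates. In the market given by Lemma~\ref{lem:network}, let $q=Lm$. Candidates of level $\ell$ have utility $1/(\ell m)$, all other students have utility $1/(Lm)$, and $>_c$ is any order consistent with $u$. The spread is at most $L/K$.

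\begin{lemma}\label{lem:tower}
In this market,
\begin{align*}
\OPT&\ge1+\ln(L/K)-\frac1t&&\text{for a yes-instance,}\\
\OPT&\le\frac{t+2\ln(L/K)}{t-1}+\frac1t&&\text{for a no-instance.}
\end{align*}
\end{lemma}
\begin{proof}
For a yes-instance, take all candidates of level $K$ and the copy of $Z^*$ on every other level. These are $Lm=q$ students. By downward induction, no $h_\ell$ has an active in-arc, so the set is free. Its utility is
\[
1+\sum_{\ell=K+1}^L\frac1\ell\ \ge\ 1+\ln\frac{L+1}{K+1}\ \ge\ 1+\ln\frac LK-\frac1K,
\]
and $K\ge t$.

For a no-instance, let $I$ be any free set, and consider the arcs that are active under $I$. Let $x_\ell$ be the number of members of $I$ on level $\ell$. Let $f_\ell$ be the number of fed out-arcs of $h_\ell$, and let $\sigma_\ell=\ell m-f_\ell$ be the number of its other out-arcs. For $\ell>K$, let $g_\ell\le m$ be the number of fed drains on level $\ell$.

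No member of $I$ is fed. Hence $x_\ell\le\sigma_\ell$, and $h_\ell$ has exactly $f_\ell+x_\ell$ active out-arcs. For $\ell>K$, it follows that $h_{\ell-1}$ has $f_\ell+x_\ell-g_\ell$ active in-arcs. Thus $f_L=0$ and
\begin{equation}\label{eq:f}
f_{\ell-1}=\min\{(\ell-1)m,\ f_\ell+x_\ell-g_\ell\}.
\end{equation}
Equivalently,
\begin{equation}\label{eq:slack}
\sigma_{\ell-1}=\max\{0,\ \sigma_\ell-x_\ell-(m-g_\ell)\}\le\sigma_\ell-x_\ell.
\end{equation}
Let $p$ be the smallest level with $\sigma_p\ge n$. It exists because $\sigma_L=Lm\ge n$. By \eqref{eq:slack}, $\sigma_\ell\ge n$ for all $\ell\ge p$.

\emph{Levels below $p$.} If $p>K$, then \eqref{eq:slack} and $x_K\le\sigma_K$ give $\sum_{\ell<p}x_\ell\le\sigma_{p-1}<n$. These levels contribute at most $n/(Km)=1/t$ to $u(I)$.

\emph{Levels from $p$ on.} Put $y_p=x_p$, and $y_\ell=x_\ell-g_\ell$ for $\ell>p$. Let $\ell>p$. Since $\sigma_\ell\ge n$, none of the last $n$ out-arcs of $h_\ell$ is fed. So the active inputs of the filter on level $\ell$ are exactly the $x_\ell$ members of $I$ on that level. Therefore $y_\ell\ge0$, and Lemma~\ref{lem:filter}(ii) yields
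\[
(1-1/t)\,x_\ell\le y_\ell+2m/t.
\]
Moreover $\sigma_{\ell-1}>0$, so \eqref{eq:f} reads $f_{\ell-1}=f_\ell+y_\ell$. Summing these equations gives $\sum_{\ell\ge p}y_\ell=f_p+x_p\le pm$. Consequently,
\[
\Bigl(1-\frac1t\Bigr)\sum_{\ell\ge p}\frac{x_\ell}{\ell m}
\le\frac1{pm}\sum_{\ell\ge p}y_\ell+\frac2t\sum_{\ell=p+1}^L\frac1\ell
\le1+\frac2t\ln\frac LK.
\]
Adding the two contributions bounds $u(I)$ as claimed. By Lemma~\ref{lem:classes}, this bounds $\OPT$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\varepsilon\in(0,1)$, $q_0$ and $\rho\ge1$ be constants. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has
\begin{enumerate}
\item ratio $(1-\varepsilon)H_q$ on all markets with $q\ge q_0$, or
\item ratio $(1-\varepsilon)(1+\ln\rho)$ on all markets in which $u$ has spread at most $\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $a=\lceil10/\varepsilon\rceil$ and $L=KN^a$. The tower has polynomial size, and $N\le q=N^at^2|\Sigma||E|\le N^{a+4}$. So, for large $N$, we have $q\ge q_0$ and $H_q\le(a+5)\ln N$. For a yes-instance, Lemma~\ref{lem:tower} gives
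\[
\OPT\ge a\ln N\ge(1-\varepsilon/2)H_q.
\]
The algorithm then returns a report with utility at least $(1-\varepsilon/2)/(1-\varepsilon)\ge1+\varepsilon/2$. For a no-instance, $\ln(L/K)=a\ln N=o(t)$, so $\OPT\le1+\varepsilon/4$ for large $N$. Running the mechanism on the returned report distinguishes the two cases.

(ii) Choose a rational $\rho'\in[1,\rho]$ with $1+\ln\rho'>(1-\varepsilon/2)(1+\ln\rho)$, and let $L=\lfloor\rho'K\rfloor$. For large $N$, Lemma~\ref{lem:tower} gives $\OPT\ge(1-\varepsilon/2)(1+\ln\rho)$ for a yes-instance and $\OPT\le1+\varepsilon/4$ for a no-instance. We conclude as before.
\end{proof}

\begin{corollary}\label{cor:random}
Let $\varepsilon\in(0,1)$ and $q_0$ be constants. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm obtains expected utility at least $\OPT/((1-\varepsilon)H_q)$ on all markets with $q\ge q_0$.
\end{corollary}
\begin{proof}
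In the markets of part (i), every class has utility at most $q$. For a yes-instance the expected utility would be at least $1+\varepsilon/2$, so the utility would exceed $1+\varepsilon/4$ with probability at least $\varepsilon/(4q)$. This never happens for a no-instance. Polynomially many repetitions distinguish the two cases with one-sided error.
\end{proof}

\section{Manipulation with Complete Lists}

We now restrict $c$ to complete reports, as in~\cite{ASW15}. The college can no longer protect its best students by leaving seats empty. It has to find students for the remaining seats whose admission does no harm, and one filter suffices to make this hard.

\begin{theorem}\label{thm:complete}
Let $\varepsilon\in(0,1)$. Consider markets with complete lists, together with a prefix $T$ of $c$'s true list such that $(1-\varepsilon)q\le|T|\le q$ and the truthful class contains no member of $T$. It is NP-hard to distinguish the following cases.
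\begin{enumerate}
\item Some complete report gives $c$ all students in $T$.
\item No complete report gives $c$ any student in $T$, and the truthful class weakly dominates the class of every complete report.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the filter of Lemma~\ref{lem:filter}, with its inputs as candidates, and lead its outputs to a new node $h$. Let $q=(t-4)m$, and add three kinds of candidates:
\begin{itemize}
\item a set $T$ of $q-m$ arcs with tail $h$ and no head;
\item a set $U$ of $q$ arcs with head $h$ and no tail;
\item one arc $d$ with neither head nor tail.
\end{itemize}
Apply Lemma~\ref{lem:network}. College $c$ ranks $T$ first, then $U$, and then all other students. For large $N$ we have $|T|/q=1-1/(t-4)\ge1-\varepsilon$. Members of $U$ are never fed, so $|A(S)|\ge q$. By Lemma~\ref{lem:classes}, every complete report yields a class $A(P)$ of size exactly $q$, where $P$ is a prefix of the reported list.

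\emph{The truthful class.} If a prefix $P$ of the true list contains only $j<q$ members of $U$, then $|A(P)|\le\max\{j,|T|\}<q$. Any longer prefix has $U\subseteq A(P)$. Hence the truthful class is $U$.

\emph{Yes-instances.} The set $I=T\cup Z^*$ has size $q$, and $I\cup\{d\}$ is free. Let $c$ list $I$ first, then $d$, and then the rest. The prefix $P$ that determines its class has at least $q$ members, so it contains $I$. It does not contain $d$, since otherwise $|A(P)|\ge q+1$ by Lemma~\ref{lem:mono}. Thus $P=I$ and the class is $I$.

\emph{No-instances.} Suppose that a free set $I$ of size $q$ meets $T$, and let $Z$ be the set of inputs in $I$. Under $I$, the node $h$ has $|I\cap U|+|Z|-g(Z)$ active in-arcs. It does not feed all of $T$, so it feeds exactly this many members of $T$, none of them in $I$. Therefore
\[
q-1\le|I\cap T|+|I\cap U|+|Z|\le|T|+g(Z)=q-m+g(Z),
\]
that is, $g(Z)\ge m-1$. But Lemma~\ref{lem:filter}(ii) gives $g(Z)\le(q+2m)/t=m-2|E|\le m-2$, a contradiction. So every complete report yields $q$ students outside $T$, and $U$ consists of the best $q$ such students.
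\end{proof}

\begin{corollary}\label{cor:complete}
Suppose that only complete reports are allowed, and measure ratios against the best complete report.
\begin{enumerate}
\item If $u$ has spread at most $\rho$, the truthful report has ratio $\rho$. For constants $\rho\ge1$ and $\varepsilon\in(0,1)$, no polynomial-time algorithm has ratio $(1-\varepsilon)\rho$ on these markets unless $\mathrm P=\mathrm{NP}$.
\item For utilities in $\{0,1\}$, no polynomial-time algorithm has any finite ratio unless $\mathrm P=\mathrm{NP}$.
\item Deciding whether some complete report has higher utility than the truthful one is NP-complete.
\end{enumerate}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:classes}, all complete reports yield the same number of students, so each has ratio $\rho$. For the lower bound in (i), apply Theorem~\ref{thm:complete} with $\varepsilon/2$. Choose a rational $\rho'\in[1,\rho]$ with $(1-\varepsilon/2)\rho'>(1-\varepsilon)\rho$, and let $u$ be $\rho'$ on $T$ and $1$ elsewhere. An algorithm with ratio $(1-\varepsilon)\rho$ obtains utility greater than $q$ in the first case of the theorem and exactly $q$ in the second.

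For (ii) and the hardness in (iii), let $u$ be $1$ on $T$ and $0$ elsewhere. The truthful report has utility $0$, and a positive utility is attainable only in the first case. The problem in (iii) is in NP because a report can be evaluated by running the mechanism.
\end{proof}

Part (iii) does not depend on ties in $u$. By the dominance in Theorem~\ref{thm:complete}(ii), the proof works for every $u$ consistent with $>_c$ that has $u(T)>u(U)$. Thus the restriction to dominating outcomes in~\cite{ASW15} matters for tractability.

\section{Summary and Future Work}

Table~\ref{tab:summary} collects the thresholds. In both reporting formats, the best polynomial-time guarantee is attained, up to a factor $1-\varepsilon$, by a report that keeps the students in their true order. When colleges propose, Theorem~\ref{thm:blind} and Corollary~\ref{cor:random} add that, unless $\mathrm{NP}=\mathrm{RP}$, knowing all other reports does not asymptotically improve an efficient college's worst-case ratio as a function of $q$.

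\begin{table}[htb]
\centering
\begin{tabular}{llll}
\toprule
Reports allowed & General utilities & Spread at most $\rho$ & Attained by\\
\midrule
all (Thms.~\ref{thm:trunc}, \ref{thm:main}) & $H_q$ & $1+\ln\rho$ & truncation\\
complete (Cor.~\ref{cor:complete}) & no finite ratio & $\rho$ & truthful report\\
\bottomrule
\end{tabular}
\caption{Polynomial-time approximation thresholds for the best response of a college with additive utilities, assuming $\mathrm P\ne\mathrm{NP}$. Each finite entry is attained and cannot be multiplied by a constant $1-\varepsilon$ (for large $q$ or fixed $\rho$, respectively).}
\label{tab:summary}
\end{table}

These are worst-case results, and the hard markets have a large manipulating college and many others. We do not know whether a constant ratio is possible in time $f(q)\cdot\mathrm{poly}(|S|,|C|)$ when all reports are allowed, or what the threshold is for a bounded number of colleges. It would also be interesting to measure the loss from truncation in the Mallows markets simulated in~\cite{ASW15}.

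\end{document}
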